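# A Cube-Root Law for Smooth Contractions: Nearly Optimal Inverse-Free Newton-like Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Picard's algorithm needs about $1/(1-\gamma)$ steps to halve the error for a contraction with constant $\gamma$. We determine, up to a factor $\log^3(2/(1-\gamma))$, how far evaluations of the first derivative can reduce this number. For a fixed smoothness constant and a fixed a priori error bound, the answer in real Banach spaces is $(1-\gamma)^{-1/2}$ if the first derivative is Lipschitz, and $(1-\gamma)^{-1/3}$ if the second derivative is Lipschitz. In Hilbert space the latter becomes $(1-\gamma)^{-1/4}$. Hölder conditions and $q$-uniformly convex spaces are also covered. The algorithm evaluates no second derivative and inverts no derivative. It assumes exact arithmetic and known constants. The lower bounds hold in sufficiently high dimension for all randomized algorithms using local information. A cubic example shows that further smoothness does not improve the exponent $1/3$ for algorithms whose steps are generated by residuals and first derivatives.

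**Keywords:** inverse-free Newton-like algorithm; contraction mapping principle; Banach space; semi-local convergence; optimal complexity

**MSC:** 65J15; 65H10; 47H10; 65Y20

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $G:\Omega\to Y$ be Fréchet differentiable. We seek a solution $x^*$ of
$$G(x)=0. \tag{1}$$

Fix an invertible operator $\Delta\in\mathcal L(X,Y)$, and put $F=\Delta^{-1}G$ and $P=I-F$. The classical hypothesis is
$$\|P'(x)\|=\|\Delta^{-1}(\Delta-G'(x))\|\le\gamma<1,\qquad x\in\Omega. \tag{2}$$
Write $\mu=1-\gamma$. Picard's algorithm $x_{n+1}=P(x_n)$ halves the error in about $1/\mu$ steps. Newton's algorithm is much faster near $x^*$, but it requires inverses and may diverge from other starting points.

Argyros, George, Regmi and Argyros [1] used (2) to replace the inverse by a finite sum. Their main algorithm has the form
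$$x_{n+1}=x_n-\bigl(I+P'(x_n)+\dots+P'(x_n)^k\bigr)F(x_n). \tag{3}$$
They analyzed it for $\gamma<1/2$ under majorant conditions, and compared its iteration counts with those of Newton's algorithm. For such $\gamma$, Picard's algorithm is already fast. This paper addresses the question behind their comparison: *under (2), how much can any hybrid of Picard's and Newton's algorithms gain, and does avoiding inverses reduce the gain?*

An *evaluation* returns $P(x)$ and the operator $P'(x)$. Let $R\ge\|F(x_0)\|/\mu$ be the a priori error bound. Suppose that $P$ has smoothness of order $s\in(1,3]$ with constant $L$, as defined in Section 2. Thus $s=2$ means that $P'$ is Lipschitz, and $s=3$ that $P''$ is Lipschitz. The relevant Kantorovich-type number is
$$h=LR^{s-1}/\mu .$$

For $s=2$, damped Newton algorithms need $O(1+h)$ evaluations to reach the region of fast convergence [2]. This order is optimal among Gauss–Newton-type algorithms for general nondegenerate systems [3], and it has the same dependence on $\mu$ as Picard's bound. Jang and Ryu [4] showed that derivatives of any fixed order do not improve the worst-case rate for smooth contractions when the initial distance is unrestricted.

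More is known for monotone operators in Hilbert space. With first derivatives, Monteiro and Svaiter [5] obtained the exponent $2/3$. Zhang et al. [6] obtained the optimal exponent $2/(3p-1)$ for algorithms using $p-1$ derivatives of the operator. This is $2/5$ with first derivatives and $1/4$ with second derivatives. For gradients of convex functions, Nesterov [7] discovered that a rate associated with one more derivative can be reached without evaluating that derivative. These results rely on an inner product.

Let $X$ be $q$-uniformly convex, where $q=\infty$ imposes no condition, and put
$$\alpha=\frac1{s+(s-1)/q}. \tag{4}$$
Theorems 1 and 4 show that the worst-case number of evaluations needed to reduce the error bound by a fixed factor is
$$\min\{1+h^{\alpha},\,1/\mu\},$$
up to constants and a factor $\log^3(2/\mu)$. The upper bound needs no inverse other than the fixed $\Delta^{-1}$. The lower bound holds in $\ell_q^d$ for large $d$ and $\gamma\ge 1/2$, even with inverses, randomization and derivatives of all orders. For fixed $L$ and $R$, the orders are as follows.

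| Space | $P'$ Lipschitz | $P''$ Lipschitz |
|---|---|---|
| Arbitrary Banach space | $\mu^{-1/2}$ | $\mu^{-1/3}$ |
| $q$-uniformly convex space | $\mu^{-q/(2q+1)}$ | $\mu^{-q/(3q+2)}$ |
| Hilbert space | $\mu^{-2/5}$ | $\mu^{-1/4}$ |

To our knowledge, only the entry $2/5$ had been attained with first derivatives.

The main new ingredient is Theorem 2. The imaginary part of a quadratic iteration evolves by derivatives taken at *real* points, so it inherits the contraction property. The real part is its harmonic conjugate, so it is larger by only a logarithm. Series reversion therefore works far beyond the range given by the usual majorants, in every Banach space.

The other tools are known. They are proximal steps [8], the asymptotic regularity of resolvents in uniformly convex spaces [9], continuation by power series with one frozen derivative [10], and lower bounds from hidden chains [11,12]. Chain constructions are also used in [4,6].

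Section 2 presents the algorithm and its semi-local analysis. Sections 3 and 4 prove the local estimate on which it rests. Section 5 treats nonexpansive and monotone operators. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Semi-Local Analysis

Open and closed balls are denoted by $U(x,t)$ and $U[x,t]$. Put $\ell=\log(2/\mu)$. Constants in $O(\cdot)$ depend only on $s$.

Suppose:

$(H_1)$ Condition (2) holds.

$(H_2)$ For some $s\in(1,3]$, some $L\ge0$ and all $x,y\in\Omega$,
$$\|P'(x)-P'(y)\|\le L\|x-y\|^{s-1}\quad\text{if } s\le2,$$
$$\|P''(x)-P''(y)\|\le L\|x-y\|^{s-2}\quad\text{if } s>2.$$

$(H_3)$ $\|F(x_0)\|\le\mu R$ and $U[x_0,10R]\subset\Omega$.

$(H_4)$ Either $q=\infty$ and $K=1$, or $2\le q<\infty$, $K\ge1$ and
$$\Bigl\|\frac{u+v}2\Bigr\|^q+K^{-q}\Bigl\|\frac{u-v}2\Bigr\|^q\le\frac{\|u\|^q+\|v\|^q}2,\qquad u,v\in X.$$

Every Banach space satisfies $(H_4)$ with $q=\infty$. Hilbert spaces satisfy it with $q=2$ and $K=1$, and $L_q$ satisfies it with $K=1$ for $q\ge2$ [13].

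By the contraction mapping principle, $P$ has a unique fixed point $x^*$ in $\Omega$, and $\|x^*-x_0\|\le R$. For $\lambda\ge0$ and $x,y\in\Omega$, the triangle inequality gives
$$\|x-y+\lambda(F(x)-F(y))\|\ge(1+\lambda\mu)\|x-y\|. \tag{5}$$
If $z\in U[x^*,t]$ with $t\le9R$, then $y\mapsto(z+\lambda P(y))/(1+\lambda)$ is a contraction of that ball. Hence
$$y+\lambda F(y)=z \tag{6}$$
has a unique solution $J_\lambda(z)\in U[x^*,t]$. By (5), $J_\lambda$ is nonexpansive. Also by (5), the residual
$$e(x)=z-x-\lambda F(x)$$
satisfies $\|x-J_\lambda(z)\|\le\|e(x)\|$.

The algorithm runs in cycles, each of which halves $R$.

**Parameters.** Let $n=\max\{1,\lceil h^\alpha\rceil\}$. If $n>1/\mu$, the cycle consists of $\lceil1/\mu\rceil$ Picard steps. Otherwise, put
$$\Lambda=\frac1{n\mu}\ge1,\qquad b=1+\Lambda,\qquad r=\min\bigl\{R,(100\Lambda L)^{-1/(s-1)}\bigr\},$$
with $r=R$ if $L=0$. Let $m$ be the least positive integer with $2^m\ge8b(m+1)$, and put $\xi=(8mb)^{-m}$. Let $\kappa$ be the least power of two with $e^{-\kappa/(2b)}\le\xi$. Finally, put
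$$\rho=\frac r{300\log(4\kappa)},\qquad \tau=\frac{\mu\rho}{16n}.$$
The numbers $m$, $r/\rho$ and $\log(\rho/\tau)$ are $O(\ell)$, and $\kappa=O(\Lambda\ell^2)$.

**A correction for (6).** Let $0<\lambda\le\Lambda$ and $e(x)\neq0$. Define
$$g=\min\Bigl\{1,\frac{\rho}{\|e(x)\|}\Bigr\}e(x),\qquad
S=\frac1{1+\lambda}\sum_{i=0}^{\kappa-1}\Bigl(\frac{\lambda}{1+\lambda}P'(x)\Bigr)^i,\qquad v_1=Sg.$$
If $s\le2$, put $v_2=\dots=v_m=0$. If $s>2$, put $\sigma=\xi^{1/(s-2)}$ and
$$v_k=\frac\lambda2\,S\sum_{i=1}^{k-1}\frac{P'(x+\sigma v_i)-P'(x)}{\sigma}\,v_{k-i},\qquad 2\le k\le m. \tag{7}$$
The corrected point is $x^+=x+v_1+\dots+v_m$. The term $v_1$ is a damped step of type (3). A correction uses at most $m$ evaluations.

**A cycle.** Put $x_{-1}=x_0$. For $j=0,\dots,2n-1$:

1. Start from $x=\bar x_j:=2x_j-x_{j-1}$.
2. Let $t$ take the values $t_0,2t_0,4t_0,\dots,1$, where $t_0=2^{-\lceil\log_2(1+2\Lambda)\rceil}$. For each $t$, correct $x$ for the equation
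$$x+t\Lambda F(x)=tx_j+(1-t)\bar x_j \tag{8}$$
until its residual has norm at most $\tau$.
3. Set $x_{j+1}=x$.

The cycle returns $x_{2n}$.

The following lemma is proved in Section 4.

**Lemma 1.** *Suppose that $(H_1)$ and $(H_2)$ hold and that $U[x,r]\subset\Omega$. Then $x^+$ and all points used in the correction lie in $U[x,r]$, and*
$$\|e(x^+)\|\le\|e(x)\|-\tfrac12\min\{\rho,\|e(x)\|\}.$$

**Theorem 1.** *Suppose that $(H_1)$–$(H_4)$ hold. Then a cycle is well defined, stays in $U[x^*,9R]$, and returns a point $x$ with $\|F(x)\|\le\mu R/2$. It uses*
$$O\bigl(K\ell^3\min\{1+h^\alpha,1/\mu\}\bigr)$$
*evaluations. For $0<\varepsilon\le R/2$, repeated cycles give $\|x-x^*\|\le\varepsilon$ after*
$$O\bigl(K\ell^3\,[\,h^\alpha+\log(R/\varepsilon)\,]\bigr) \tag{9}$$
*evaluations.*

**Proof.** A Picard step multiplies $\|F\|$ by at most $\gamma$. This settles the assertion about one cycle when $n>1/\mu$. Suppose that $n\le1/\mu$.

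*The exact sequence.* Define
$$y_0=x_0,\qquad y_{j+1}=J_\Lambda(y_j),\qquad d_0=0,\qquad d_j=y_j-y_{j-1}=-\Lambda F(y_j)\quad(j\ge1).$$
Then $y_j\in U[x^*,R]$. By (5) and $(H_3)$,
$$\|d_j\|\le\Bigl(1+\frac1n\Bigr)^{-j}\frac Rn,\qquad\text{so}\qquad \|F(y_{2n})\|\le\frac{\mu R}4. \tag{10}$$

For $j\ge1$ we have $d_j-d_{j+1}=\Lambda(F(y_{j+1})-F(y_j))$. Thus (5), with $\lambda=\Lambda/2$, gives $\|(d_j+d_{j+1})/2\|\ge\|d_{j+1}\|$. If $q<\infty$, condition $(H_4)$ yields
$$\|d_{j+1}-d_j\|^q\le(2K)^q\bigl(\|d_j\|^q-\|d_{j+1}\|^q\bigr).$$
Sum over $j\ge 1$, apply Hölder's inequality, and add the term $\|d_1-d_0\|\le R/n$. We obtain
$$\sum_{j=0}^{2n-1}\|d_{j+1}-d_j\|\le5KRn^{-1/q}. \tag{11}$$
For $q=\infty$, (11) follows directly from (10).

*The computed sequence.* We show by induction that step $j$ is well defined and that $\|x_j-y_j\|\le j\tau$. Note that $2n\tau\le\rho/8$.

Put $y=J_\Lambda(x_j)$. The induction hypothesis gives $x_j,\bar x_j\in U[x^*,3R]$ and
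$$\delta:=\|\bar x_j-y\|\le\|d_{j+1}-d_j\|+\rho/2.$$
Let $y^{(t)}\in U[x^*,3R]$ solve (8), and let $e_t$ be the residual of (8). Since $y=J_{t\Lambda}(tx_j+(1-t)y)$, nonexpansiveness gives $\|y^{(t)}-y\|\le\delta$.

At the first value of $t$,
$$\|e_{t_0}(\bar x_j)\|=t_0\|y-\bar x_j+\Lambda(F(y)-F(\bar x_j))\|\le t_0(1+2\Lambda)\delta\le\delta.$$
If $\|e_t(x)\|\le\tau$, then $\|x-\bar x_j\|\le\tau+2\delta$. The identity $e_{2t}(x)=2e_t(x)+x-\bar x_j$ therefore shows that each equation (8) is started with a residual of norm at most
$$2\delta+3\tau\le2\|d_{j+1}-d_j\|+2\rho\le5R. \tag{12}$$

A point of $\Omega$ with such a residual lies within $5R$ of $y^{(t)}$, hence in $U[x^*,8R]$. Since $r\le R$, Lemma 1 applies there and decreases the residual. All corrections are therefore well defined and stay in $U[x^*,9R]$. By Lemma 1 and (12), each equation (8) needs
$$O\bigl(\|d_{j+1}-d_j\|/\rho+\ell\bigr) \tag{13}$$
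corrections. At $t=1$ we get $\|x_{j+1}-J_\Lambda(x_j)\|\le\tau$, which completes the induction.

The operator $F$ is $2$-Lipschitz, so (10) gives
$$\|F(x_{2n})\|\le\mu R/4+4n\tau\le\mu R/2.$$

*The count.* By (4),
$$\Lambda LR^{s-1}=h/n\le n^{(s-1)(1+1/q)}.$$
Hence $R/r=O(n^{1+1/q})$ and $R/\rho=O(\ell n^{1+1/q})$. There are $O(\ell)$ values of $t$. By (11) and (13), the cycle uses $O(Kn\ell^2)$ corrections and $O(Kn\ell^3)$ evaluations.

The argument used only the ball $U[x^*,9R]$, so it can be repeated with $R/2$ in place of $R$. Each repetition multiplies $h$ by $2^{1-s}$. Summing over the cycles and using $\|x-x^*\|\le\|F(x)\|/\mu$ proves (9). $\square$

**Remark 1.**

(1) The operator $S$ can be formed with $O(\ell)$ operator products by repeated squaring. The number of such products then satisfies the same bound as the number of evaluations.

(2) Alternatively, a cycle can be carried out with $O(K\ell^5/\mu)$ products of a derivative and a vector, and no operator products. Up to logarithms, this is Picard's count of vector operations. In this implementation the saving is in evaluations only.

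(3) If $P$ is quadratic, one can take $s=3$ and $L=0$. A cycle then needs only $O(\ell^3)$ evaluations in any Banach space.

## 3. Local Analysis

This section concerns a quadratic equation and is independent of Section 2. Let $\Gamma\in\mathcal L(X,X)$, and let $B:X\times X\to X$ be bounded, bilinear and symmetric. Let $a\ge1$ and $r>0$.

Suppose:

$(C_1)$ $\|\Gamma\|\le1-1/a$.

$(C_2)$ $\|\Gamma+B[v,\cdot\,]\|\le1-1/(2a)$ whenever $\|v\|\le r$.

Applying $(C_2)$ to $v$ and $-v$ gives
$$\|B\|\le1/r. \tag{14}$$
For $g\in X$, the equation
$$u=\zeta g/a+\Gamma u+\tfrac12B[u,u] \tag{15}$$
has a unique formal solution $u=\sum_{k\ge1}u_k\zeta^k$. Its coefficients are
$$u_1=\frac1a(I-\Gamma)^{-1}g,\qquad u_k=\frac12(I-\Gamma)^{-1}\sum_{i=1}^{k-1}B[u_i,u_{k-i}]. \tag{16}$$
The usual majorant argument gives geometric decay only when $\|g\|$ is of order $r/a$. We shall replace the factor $a$ by a logarithm.

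For a polynomial $w(\zeta)=\sum_{k\ge1}c_k\zeta^k$ with $c_k\in X$, define the $X$-valued functions
$$\operatorname{Re}w(\zeta)=\sum_k c_k\operatorname{Re}\zeta^k,\qquad \operatorname{Im}w(\zeta)=\sum_k c_k\operatorname{Im}\zeta^k.$$
We use the classical estimate for conjugate functions.

**Lemma 2.** *If $\|\operatorname{Im}w\|\le M$ on $|\zeta|=t$, then $\|c_k\|\le2Mt^{-k}$, and*
$$\|\operatorname{Re}w(\zeta)\|\le\frac{2M}\pi\log\frac{t+|\zeta|}{t-|\zeta|}\qquad\text{for } |\zeta|<t.$$

**Proof.** The vectors $t^kc_k$ are the sine coefficients of $\phi\mapsto\operatorname{Im}w(te^{i\phi})$, which gives the first assertion. For $0\le p<1$, termwise integration gives
$$\operatorname{Re}w(pte^{i\phi})=\frac1{2\pi}\int_{-\pi}^{\pi}Q_p(\omega)\operatorname{Im}w(te^{i(\phi+\omega)})\,d\omega,$$
where
$$Q_p(\omega)=2\sum_{k\ge1}p^k\sin k\omega=\frac{2p\sin\omega}{1-2p\cos\omega+p^2}.$$
The mean of $|Q_p|$ is $\frac2\pi\log\frac{1+p}{1-p}$. $\square$

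**Theorem 2.** *Suppose that $(C_1)$ and $(C_2)$ hold. Let $m$ and $\kappa$ be positive integers with $e^{-\kappa/(2a)}\le(8a)^{-m}$. If*
$$\|g\|\le\frac r{6\log(4\kappa)},$$
*then*
$$\|u_k\|\le17\cdot2^{-k}\|g\|,\qquad1\le k\le m. \tag{17}$$

**Proof.** Define polynomials without constant term by
$$w_0=0,\qquad w_{j+1}=\zeta g/a+\Gamma w_j+\tfrac12B[w_j,w_j]. \tag{18}$$
Because $B$ is symmetric,
$$\operatorname{Im}w_{j+1}=(\operatorname{Im}\zeta)\,g/a+\bigl(\Gamma+B[\operatorname{Re}w_j,\cdot\,]\bigr)\operatorname{Im}w_j. \tag{19}$$

Put $t_j=4-2j/\kappa$. We show by induction that, for $0\le j\le\kappa$,
$$\|\operatorname{Im}w_j(\zeta)\|\le8\|g\|\qquad\text{for } |\zeta|\le t_j. \tag{20}$$
This holds for $j=0$. Suppose that it holds for some $j<\kappa$, and let $|\zeta|\le t_{j+1}$. Lemma 2 gives
$$\|\operatorname{Re}w_j(\zeta)\|\le\frac{16}\pi\|g\|\log(4\kappa)\le r.$$
Hence $(C_2)$ applies in (19), and
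$$\|\operatorname{Im}w_{j+1}(\zeta)\|\le\frac{4\|g\|}a+\Bigl(1-\frac1{2a}\Bigr)8\|g\|=8\|g\|.$$
This proves (20). Since $t_\kappa=2$, Lemma 2 bounds the coefficients $c_k$ of $w_\kappa$:
$$\|c_k\|\le16\cdot2^{-k}\|g\|. \tag{21}$$

It remains to compare $c_k$ with $u_k$. Consider the Banach space of series $f=\sum_{k\ge1}f_k\zeta^k$ with norm
$$|f|=\sum_{k\ge1}(4a)^{-k}\|f_k\|.$$
We have $\|g\|\le r$. By $(C_1)$ and (14), the map defining (18) has Lipschitz constant at most
$$1-\frac1a+\frac{\|g\|}{2ar}\le1-\frac1{2a}$$
on the ball $|f|\le\|g\|/(2a)$. The image of $0$ has norm $\|g\|/(4a^2)$, so this ball is invariant. The fixed point in it solves (15), and is therefore $u$. Consequently $|u-w_\kappa|\le e^{-\kappa/(2a)}\|g\|$. For $k\le m$, it follows that
$$\|u_k-c_k\|\le(4a)^k(8a)^{-m}\|g\|\le2^{-k}\|g\|.$$
Together with (21), this proves (17). $\square$

## 4. Error Analysis

We now compare the inverse-free correction (7) with the coefficients (16).

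**Proof of Lemma 1.** Put
$$a=1+\lambda\le b,\qquad \theta=\lambda/a,\qquad A=I+\lambda F'(x).$$
Let $H=P''(x)$ if $s>2$, and $H=0$ otherwise. By $(H_2)$ and the choice of $r$,
$$\|P'(x+v)-P'(x)-H[v,\cdot\,]\|\le L\|v\|^{s-1}\quad(\|v\|\le r),\qquad \lambda Lr^{s-1}\le\frac1{100}. \tag{22}$$

Set $\Gamma=\theta P'(x)$ and $B=\theta H$. Condition $(C_1)$ holds. So does $(C_2)$, because (22) gives
$$\|\Gamma+B[v,\cdot\,]\|\le\frac{\lambda+1/100}{a}\le1-\frac1{2a}.$$
In particular, $\lambda\|H\|\le a/r$ by (14). The parameters of Section 2 satisfy the remaining hypotheses of Theorem 2, and $\|g\|\le r/300$. Hence (17) holds for
$$u_1=A^{-1}g,\qquad u_k=\frac\lambda2A^{-1}\sum_{i=1}^{k-1}H[u_i,u_{k-i}].$$
Put $\bar u=u_1+\dots+u_m$, so that $\|\bar u\|\le17\|g\|$. There are three errors to estimate.

*Truncation of the series.* By (17) and the choice of $m$,
$$\begin{aligned}
\Bigl\|A\bar u-\frac\lambda2H[\bar u,\bar u]-g\Bigr\|
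&\le\frac a{2r}\sum_{\substack{i,j\le m\\ i+j>m}}\|u_i\|\,\|u_j\|\\
&\le\frac{289a\|g\|^2}{2r}\,(m+1)2^{-m}\le\frac{\|g\|}{16}.
\end{aligned} \tag{23}$$

*The Taylor remainder.* Put $\Psi(v)=v+\lambda(F(x+v)-F(x))$. By (22),
$$\Bigl\|\Psi(\bar u)-A\bar u+\frac\lambda2H[\bar u,\bar u]\Bigr\|\le\frac{\|\bar u\|}{100}\le0.17\|g\|. \tag{24}$$

*The finite sum and the differences.* The Neumann series gives
$$\|S\|\le1,\qquad\|S-A^{-1}\|\le\theta^\kappa\le\xi.$$
We claim that, for $k\le m$,
$$\|v_k-u_k\|\le\eta_k\|g\|,\qquad\text{where}\quad \eta_k=(2mb)^{k-1}\xi\le\frac1{8mb}. \tag{25}$$
This holds for $k=1$. It holds for all $k$ if $s\le2$, since then $u_k=v_k=0$ for $k\ge2$.

Let $s>2$, and assume (25) for the indices below $k$. For these indices, $\|u_i\|\le8.5\|g\|$ and $\|v_i\|\le9.5\|g\|\le r$. Denote the difference quotient in (7) by $D_i$. By (22),
$$\lambda\|D_i-H[v_i,\cdot\,]\|\le\lambda L\sigma^{s-2}r^{s-1}\le\xi/100.$$
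Using $\lambda\|H\|\le a/r$ and $\|g\|\le r/300$, we obtain
$$\lambda\|D_iv_{k-i}-H[u_i,u_{k-i}]\|\le(\xi+a\eta_{k-1})\|g\|,\qquad \lambda\|H[u_i,u_{k-i}]\|\le a\|g\|.$$
Therefore
$$\|v_k-u_k\|\le\frac m2(\xi+a\eta_{k-1}+a\xi)\|g\|\le\eta_k\|g\|,$$
which proves (25).

It follows that $\|x^+-x-\bar u\|\le\|g\|/(8b)$, and in particular $x^+\in U[x,r]$. The operator $\Psi$ is $2b$-Lipschitz. Together with (23) and (24), this gives
$$\|\Psi(x^+-x)-g\|\le\Bigl(\frac1{16}+0.17+\frac14\Bigr)\|g\|\le\frac{\|g\|}2.$$
Finally, $e(x^+)=e(x)-\Psi(x^+-x)$ and $\|e(x)-g\|=\|e(x)\|-\|g\|$. The assertion follows. $\square$

## 5. Convergence for Nonexpansive and Monotone Operators

Apart from logarithms, the bound (9) depends on $\mu$ only through $h$. It therefore extends to equations for which (2) fails.

**Theorem 3.** *Suppose that $(H_4)$ holds. Let $G:X\to X$ satisfy $(H_2)$ on $X$ in place of $P$, and have a zero $x^*\in U[x_0,R]$. Suppose that one of the following conditions holds:*

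*(a) $I-G$ is nonexpansive, in which case we put $M=2$;*

*(b) $X$ is a Hilbert space, and $G$ is monotone and $M$-Lipschitz.*

*Let $0<\varepsilon\le MR$ and $\ell_\varepsilon=\log(2MR/\varepsilon)$. Then a point with $\|G(x)\|\le\varepsilon$ can be found without inverses, using*
$$O\Bigl(K\ell_\varepsilon^3\bigl[(LR^s/\varepsilon)^\alpha+\ell_\varepsilon\bigr]\Bigr)$$
*evaluations of $G$ and $G'$.*

**Proof.** Put $G_\nu(x)=G(x)+\nu(x-x_0)$. In both cases,
$$\|G_\nu(x)-G_\nu(y)\|\ge\nu\|x-y\|.$$
For $\nu=M,M/2,M/4,\dots$ we construct a point $x$ with
$$\|G_\nu(x)\|\le\nu R. \tag{26}$$
For $\nu=M$, take $x=x_0$.

Since $\|G_\nu(x^*)\|\le\nu R$, (26) implies $\|x-x^*\|\le 2R$ and $\|x-x_0\|\le3R$. Hence
$$\|G(x)\|\le4\nu R,\qquad\|G_{\nu/2}(x)\|\le5(\nu/2)R.$$
Each new value of $\nu$ is thus started with $\|G_\nu(x)\|\le5\nu R$.

Put $P=I-tG_\nu$, where $t=1/(1+\nu)$ in case (a) and $t=\nu/(4M^2)$ in case (b). The Lipschitz constant of $P$ is at most $1-t\nu$ in case (a). In case (b) it is at most
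$$(1-2t\nu+4t^2M^2)^{1/2}=(1-t\nu)^{1/2}.$$
In either case Theorem 1 applies with $\mu=t\nu/2$, a priori bound $10R$, and $h=2L(10R)^{s-1}/\nu$. Three cycles restore (26).

Stop at the first $\nu\le\varepsilon/(4R)$. There are $O(\ell_\varepsilon)$ values of $\nu$, and $\ell=O(\ell_\varepsilon)$ for each. Summing the geometric sequence of the numbers $h^\alpha$ completes the proof. $\square$

In particular, an unconstrained monotone Lipschitz equation with Lipschitz $G''$ needs $(LR^3/\varepsilon)^{1/4}$ evaluations, up to logarithms. This is the exponent that [6] obtains with second derivatives.

## 6. Worst-Case Examples

A *local query* at $x\in\Omega$ returns information that depends only on the germ of $P$ at $x$, such as all its derivatives. Computation between queries is unrestricted.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $1<s\le3$, $2\le q\le\infty$, $1/2\le\gamma<1$ and $L,R>0$. For a sufficiently large dimension $d$, put $X=\ell_q^d$, $x_0=0$ and $\Omega=U(0,11R)$. For every randomized algorithm making fewer than*
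$$\bigl\lfloor c\min\{h^\alpha,1/\mu\}\bigr\rfloor$$
*local queries, there is a $C^\infty$ operator $P$ satisfying $(H_1)$–$(H_3)$ for which the output has error greater than $R/8$ with probability at least $3/4$.*

**Proof.** Let $N$ be the largest even integer not exceeding $\min\{(h/C_1)^\alpha,1/(2\mu)\}$, where the absolute constant $C_1\ge1$ is specified below. If $c$ is small enough, then either the assertion is empty, or $N\ge2$ and the algorithm makes at most $N/2$ queries.

*The operator.* Put $\beta=RN^{-1/q}$ and $\delta=\beta/(100N)$. Fix a $C^\infty$ function $\psi_0$ with $\psi_0=0$ on $(-\infty,1]$, $0\le\psi_0'\le1$, and $\psi_0'=1$ on $[2,\infty)$. Let $\psi(t)=\delta\psi_0(t/\delta)$, so that $\psi(t)\ge t-2\delta$.

Take $d=2ND$, and split the coordinates into $2N$ blocks of size $D$. Choose independent uniform sign vectors $\epsilon_i\in\{\pm1\}^D$, with $\epsilon_i$ supported on block $i$. Put
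$$f_i=D^{-1/q}\epsilon_i,\qquad\varphi_i(x)=D^{1/q-1}\langle\epsilon_i,x\rangle.$$
The map $z\mapsto\sum_i z_if_i$ embeds $\ell_q^{2N}$ isometrically. By Hölder's inequality, its left inverse $x\mapsto(\varphi_i(x))_i$ has norm one. Define
$$P(x)=(\gamma-N\mu)x+N\mu\sum_{i=1}^{2N-1}\psi(\varphi_i(x))f_{i+1}+\mu\beta\sum_{i=1}^Nf_i. \tag{27}$$

Since $N\mu\le1/2\le\gamma$, condition $(H_1)$ holds. Also $\|F(0)\|=\mu R$, which gives $(H_3)$. The first three derivatives of $\psi_0$ are bounded, and $\psi$ acts coordinatewise. Hence the Hölder constant in $(H_2)$ is at most an absolute constant times $N\mu\delta^{1-s}$. For a suitable $C_1$, it is therefore at most
$$C_1\mu R^{1-s}N^{1/\alpha}\le L.$$

*The solution.* We have $x^*=\sum_i z_if_i$, where $z_0=0$ and
$$z_i=\vartheta\,\psi(z_{i-1})+(1-\vartheta)\beta\,\mathbf 1_{\{i\le N\}},\qquad\vartheta=\frac N{N+1}.$$
Since $1/e\le\vartheta^N\le1/2$, comparison with the linear recurrence gives
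$$z_i\ge\vartheta^N(1-\vartheta^N)\beta-4N\delta\ge0.19\beta,\qquad N<i\le2N. \tag{28}$$

*The queries.* Fix the random choices of the algorithm. We may assume that it makes exactly $N/2$ queries and that its output lies in $\Omega$. Regard the output as query number $N/2+1$.

Let $P_t$ be obtained from (27) by deleting the terms $\psi(\varphi_i(x))f_{i+1}$ with $i\ge N+t$. It depends only on $\epsilon_1,\dots,\epsilon_{N+t}$. Consider the run in which query $t$ is answered using $P_t$. In this run, the $t$th point $x^{(t)}$ is independent of $\epsilon_i$ for $i\ge N+t$.

Since $q\ge2$, Hölder's inequality bounds the Euclidean norm of a block of $x^{(t)}$ by $11RD^{1/2-1/q}$. Thus
$$\mathbb E\,\varphi_i(x^{(t)})^2\le121R^2/D,\qquad i\ge N+t.$$
For large $D$, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, all these numbers satisfy $|\varphi_i(x^{(t)})|<\delta$.

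On this event $P=P_t$ near $x^{(t)}$ for every $t$, so the run coincides with the true run on $P$. The output $x$ then has $|\varphi_i(x)|<\delta$ for all $i>3N/2$. By (28),
$$\|x-x^*\|\ge(0.19\beta-\delta)(N/2)^{1/q}\ge\frac{0.185R}{\sqrt2}>\frac R8.$$
Averaging over the algorithm's random choices yields one choice of signs with the required failure probability. $\square$

Three cycles of the algorithm of Section 2 give error at most $R/8$. Theorems 1 and 4 therefore match up to the factor $\ell^3$.

The next example explains the restriction $s\le3$. Call an algorithm *Newton-like* if each evaluation point, and the output, lies in $x_0+V$. Here $V$ is the smallest subspace that contains the residuals $F(x)$ evaluated so far and is invariant under the derivatives evaluated so far.

In finite dimensions, this class allows exact inverses of these derivatives and of their combinations. It contains (3), damped and multistep Newton algorithms, Newton–GMRES, Anderson acceleration, and the algorithm of Section 2.

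**Theorem 5.** *Let $1/2\le\gamma<1$ and $N=\lceil\mu^{-1/3}/30\rceil$. There is a cubic polynomial operator $P$ on $\Omega=U(0,11)\subset\ell_\infty^N$ with the following properties:*

*(i) Conditions $(H_1)$ and $(H_3)$ hold with $x_0=0$ and $R=1$, and every derivative of $P$ has norm at most one on $\Omega$.*

*(ii) Every Newton-like algorithm making fewer than $N$ evaluations has error greater than $1/2$.*

**Proof.** Define $P=I-F$ by
$$F_1(x)=\mu(x_1-1),\qquad F_i(x)=\mu x_i+\frac{(x_i-x_{i-1})^3}{3000},\quad2\le i\le N.$$
The first row of $P'(x)$ has the single entry $\gamma$. Row $i\ge2$ has the entries $\gamma-p_i$ and $p_i$, where
$$0\le p_i=(x_i-x_{i-1})^2/1000<1/2.$$
Hence $\|P'(x)\|=\gamma$. Moreover, $\|F(0)\|=\mu$, $\|P''(x)\|\le528/3000$ and $\|P'''(x)\|\le48/3000$. This proves (i).

Solving the equations successively gives $x_1^*=1$, $0<x_i^*<x_{i-1}^*$, and
$$x_{i-1}^*-x_i^*=(3000\mu x_i^*)^{1/3}<15\mu^{1/3}.$$
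Thus $x_N^*>1/2$.

Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{0\}$. If $x\in E_t$, then both $F(x)$ and the range of $P'(x)-\gamma I$ lie in $E_{t+1}$. By induction, $V\subset E_t$ after $t$ evaluations. After fewer than $N$ evaluations, the last coordinate of the output is zero. This proves (ii). $\square$

## 7. Concluding Remarks

Under the contraction hypothesis and smoothness of order $1<s\le3$, the dimension-independent number of evaluations is $\min\{1+h^\alpha,1/\mu\}$, up to a factor $\ell^3$. Finite sums of powers of first derivatives attain this order. Inverses, higher derivatives and randomization can save at most that logarithmic factor in the worst case.

Degree two is a boundary. Quadratic contractions satisfying $(H_3)$ need only $O(\ell^3)$ evaluations per cycle, whereas a cubic contraction can force order $\mu^{-1/3}$ on every Newton-like algorithm.

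The analysis assumes exact arithmetic and known $\gamma$, $s$, $L$ and $q$. The difference step in (7) is very small, and rounding errors have not been studied. We have not determined whether the logarithms can be removed. For $s>3$, the optimal exponent remains open in Hilbert space, and also in general Banach spaces for algorithms outside the class of Theorem 5.
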